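# Sharp Small-Gain Conditions for Finite-Horizon Approximation of Feedback Nash Equilibria in Stable Discrete-Time LQ Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players in an infinite-horizon linear-quadratic (LQ) game can approximate a feedback Nash equilibrium (FNE) by repeatedly solving finite-horizon games. Huang, Yang, Mu and Mei justified this strategy when $\|A\|<1$ and the other system matrices are small. They left open weaker conditions and nonzero references. We address both questions for Schur stable plants.

First, the coupled Riccati iteration converges geometrically to a stabilizing solution whenever a weighted $\ell^1$ gain of the impulse response is less than $1$. This condition does not depend on the state coordinates and is strictly weaker than theirs. Convergence also holds when the square of a weighted $H^\infty$ gain, taken on a circle of radius $\rho<1$ enclosing the spectrum of $A$, is at most a constant times $1/(5+\log_2\frac1{1-\rho})$.

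Second, under the $\ell^1$ condition and with zero references, all choices of individual horizons stabilize the system and satisfy an explicit geometric cost bound. Under either condition, long horizons also approximate an FNE of the discounted game with bounded time-varying references, and the incentive to deviate is quadratic in the approximation error.

Third, over the class of all such games, the threshold $1$ and the order of the logarithm are optimal. The counterexamples use large cross control weights.

## 1 Introduction

Dynamic games describe several decision makers who steer one system toward different goals. In a feedback Nash equilibrium (FNE), each player's state feedback is optimal against the feedbacks of the others [1]. For a finite-horizon LQ game, an FNE is computed by a backward Riccati recursion. For an infinite horizon, the recursion becomes a system of coupled algebraic equations that may have many solutions. It is therefore natural to ask when long finite horizons approximate one of them.

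Early existence results for differential games, due to Papavassilopoulos et al. [2], require a stability margin that dominates the norms of the data. In discrete time, Nortmann et al. [3] give local convergence conditions for iterative methods, stated at the equilibrium being sought. Salizzoni et al. [4] relate fixed points and cycles of the recursion to infinite-horizon equilibria and observe nonconvergence numerically.

More recently, Salizzoni et al. [5] obtain spectral convergence conditions for the open-loop recursion, and note that the feedback recursion lacks a comparable result. Redaelli [6] proves long-time convergence for continuous-time games with many players, under mean-field-like scaling and strong monotonicity.

The closest work is that of Huang et al. [7]. There, player $i$ solves a $T^i$-stage game at every stage and applies its first action. Under three inequalities on the norms of the system matrices, the Riccati map is a contraction, and the resulting costs approach the FNE costs geometrically. The authors describe these inequalities as conservative. They propose weakening them and treating nonzero references as future work.

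We keep the model and the strategy of [7] and prove three results for Schur stable plants.

First, we give two input-output conditions for geometric convergence (Theorem 3.1). The $\ell^1$ condition contains that of [7], and it can admit gains that are larger by a factor proportional to the number of players or to the length of a delay. The $H^\infty$ condition depends only logarithmically on the memory of the plant.

Second, we bound the cost gap (Theorem 3.4). Under the $\ell^1$ condition and with zero references, the bound is explicit and holds for all horizons. Under either condition and for long horizons, we cover bounded references in discounted games and bound the incentive to deviate.

Third, we show that neither the $\ell^1$ threshold nor the order of the logarithm can be improved in general (Theorem 4.1). In particular, no bound on the $H^\infty$ gain alone guarantees convergence.

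The proof of Theorem 3.1 does not use contraction of the Riccati map. We bound the players' responses to past deviations, uniformly over complex discount factors, and then apply the Schwarz lemma. Deriving decay from bounds in a complex parameter is an idea from the study of partition functions [8, 9]. We also use the classical method of majorants [10], and the dyadic decomposition and Hilbert matrix familiar from triangular truncation [11]. The quadratic bound on the incentive to deviate parallels a known effect in single-agent control [12].

Section 2 recalls the finite-horizon game. Section 3 states the convergence and cost results, Section 4 gives the counterexamples, and Section 5 concludes. Appendices A–C contain the proofs.

## 2 Preliminaries: The Finite-Horizon LQ Game

**Basic notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\operatorname{spr}$ for the spectral radius. A sequence of vectors is identified with the stacked vector. Transposes are never conjugated.

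**Game setup.** Players $i=1,\dots,N$ control the system
$$x_{t+1}=Ax_t+\sum_jB^ju^j_t,\qquad y_t=Cx_t+\sum_jD^ju^j_t. \tag{1}$$
Let $B=[B^1,\dots,B^N]$ and $D=[D^1,\dots,D^N]$. Player $i$ observes the state and minimizes
$$J^i=\frac12\sum_{t=1}^T(\delta^i)^{t-1}\Big[(y_t-l^i_t)^\top Q^i(y_t-l^i_t)+\sum_j(u^j_t)^\top R^{ij}u^j_t\Big]. \tag{2}$$
Here $Q^i\succeq0$, $R^{ii}\succ0$, $R^{ij}\succeq0$ and $0<\delta^i\le1$. We call $R^{ij}$ with $j\ne i$ a cross weight. We exclude the trivial case in which every $Q^i$ vanishes.

**Standard results.** Start from $P^i_{T+1}=0$ and $S^i_{T+1}=0$. At stage $t$, the action $u_t=K_tx_t+L_t$ solves
$$R^{ii}u^i_t+(D^i)^\top Q^i(y_t-l^i_t)+\delta^i(B^i)^\top(P^i_{t+1}x_{t+1}+S^i_{t+1})=0\quad\text{for all }i. \tag{3}$$
With $F_t=A+BK_t$ and $G_t=C+DK_t$, the next coefficients are defined by the following identity in $x_t$:
$$P^i_tx_t+S^i_t=G_t^\top Q^i(y_t-l^i_t)+\sum_j(K^j_t)^\top R^{ij}u^j_t+\delta^iF_t^\top(P^i_{t+1}x_{t+1}+S^i_{t+1}). \tag{4}$$
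Let $H(P_{t+1})$ be the coefficient matrix of $u_t$ in (3). Its $(i,j)$ block is $(D^i)^\top Q^iD^j+\delta^i(B^i)^\top P^i_{t+1}B^j$, plus $R^{ii}$ when $j=i$.

**Lemma 2.1** ([1, Corollary 6.1 and Remark 6.5], in the form of [7, Section 2]). *If every $H(P_{t+1})$ is nonsingular, then $u_t=K_tx_t+L_t$ is the unique FNE of (1), (2). With zero references, its costs are $\frac12x_1^\top P^i_1x_1$.*

## 3 The Infinite-Horizon Game and the Finite-Horizon Strategy

Let $T=\infty$ in (2), and put
$$\delta=\max_i\delta^i,\qquad \bar l=\sup_{i,t}\|l^i_t\|.$$
We assume that $\bar l<\infty$, and that $\delta<1$ if $\bar l>0$.

Consider a profile $u_t=Kx_t+L_t$ with $A+BK$ Schur stable and $(L_t)$ bounded. A deviation of player $i$ is *admissible* if the resulting states satisfy $\sum_t(\delta^i)^t\|x_t\|^2<\infty$. This includes the stabilizing deviations used in [7]. The profile is an FNE if no admissible deviation lowers a player's cost, from any stage and state.

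The matrices $P_t$ and $K_t$ do not depend on the references, and they depend on time only through $T-t$. Write $P^{[k]}=P_{T+1-k}$ and $K^{[k]}=K_{T-k}$, so that $P^{[0]}=0$.

**Condition 1.**

(i) Every $H(P^{[k]})$ is nonsingular.

(ii) The limits $P^*=\lim P^{[k]}$ and $K^*=\lim K^{[k]}$ exist.

(iii) $A+BK^*$ is Schur stable.

In [7], part (iii) reads $\|A+BK^*\|<1$, which is the same requirement after a change of coordinates.

### 3.1 Gain Conditions and Convergence Rates

Let
$$q=\max_i\|Q^i\|,\quad r=\min_i\lambda_{\min}(R^{ii}),\quad \bar R=\max_i\sum_j\|R^{ij}\|,\quad \kappa=\frac{\sqrt{q\bar R}}r.$$
With $a=\|A\|$, $b=\sum_j\|B^j\|$ and $d=\sum_j\|D^j\|$, the hypothesis of [7] is
$$a<1,\qquad a+5\kappa\|C\|b\le1,\qquad 5\kappa d\le1. \tag{5}$$

Our conditions use the impulse response and the transfer function of each player:
$$\mathcal G^j_0=D^j,\qquad \mathcal G^j_k=CA^{k-1}B^j\ \ (k\ge1),\qquad \mathcal G^j(\zeta)=\sum_{k\ge0}\mathcal G^j_k\zeta^{-k}.$$
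A weight $w_j>0$ will bound the gain of player $j$. For $w=(w_1,\dots,w_N)$, define
$$\sigma=\frac qr\sum_jw_j^2,\qquad \tau=\frac q{r^2}\max_i\sum_j\|R^{ij}\|w_j^2,\qquad \Gamma(w)=\sqrt{\tau+2\sigma}.$$
Fix $\rho$ with $\operatorname{spr}(A)<\rho<1$, and let $\nu_\rho=5+\log_2\frac1{1-\rho}$. The two conditions are
$$\sum_{k\ge0}\rho^{-k}\max_j\frac{\|\mathcal G^j_k\|}{w_j}\le1\quad\text{and}\quad\Gamma(w)<1, \tag{A}$$
$$\max_j\max_{|\zeta|=\rho}\frac{\|\mathcal G^j(\zeta)\|}{w_j}\le1\quad\text{and}\quad16\,\nu_\rho\,\Gamma(w)^2\le1. \tag{B}$$

Define the *$\ell^1$ gain* of the game by
$$\gamma_1=\inf\Big\{\Gamma(w):\ \sum_{k\ge0}\max_j\|\mathcal G^j_k\|/w_j\le1\Big\}.$$
By continuity in $\rho$ and homogeneity in $w$, condition (A) holds for some $\rho$ and $w$ exactly when $A$ is Schur stable and $\gamma_1<1$.

The rate $\vartheta$ and the margin $m$ are
$$(\vartheta,m)=\big(\delta\rho^2,\sqrt{1-\Gamma(w)^2}\big)\ \text{ under (A)},\qquad(\vartheta,m)=(\delta\rho,\,5/6)\ \text{ under (B)}.$$
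We measure a state by its free output: $\|x\|_\rho^2=\sum_{k\ge0}\rho^{-2k}\|CA^kx\|^2$. Finally, let $L_t(T)$ be the first affine term of the $T$-stage game with references $l_t,\dots,l_{t+T-1}$.

**Theorem 3.1 (Gain conditions).** *Let $\operatorname{spr}(A)<\rho<1$, and suppose that (A) or (B) holds.*

1. *Condition 1 holds, and $\operatorname{spr}(A+BK^*)<\rho$.*
2. *For all $i$, $x$ and $k\ge0$,*
$$|x^\top(P^{i,[k]}-P^{i*})x|\le\frac{4q}{m^2}\vartheta^k\|x\|_\rho^2,\qquad\|(K^{i,[k]}-K^{i*})x\|\le\frac{4qw_i}{rm}\vartheta^{k+1}\|x\|_\rho.$$
3. *The limits $L^*_t=\lim_{T\to\infty}L_t(T)$ exist and form a bounded sequence, and*
$$\|L^i_t(T)-L^{i*}_t\|\le\frac{4qw_i\bar l}{rm(1-\delta\rho)^2}\sqrt{T+1}\,(\delta\rho)^T.$$

Appendix A contains the proof. The next proposition compares (A) with (5).

**Proposition 3.2.**

1. *Condition (5) implies $\gamma_1\le2/\sqrt5<1$.*
2. *If $D=0$, then (A) holds for some $w$ whenever $a+\|C\|\,\Gamma(\|B^1\|,\dots,\|B^N\|)<\rho<1$.*
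3. *If the plant is a pure delay, $\mathcal G^j(\zeta)=E^j\zeta^{-n}$ with $n\ge1$, then $\gamma_1=\Gamma(\|E^1\|,\dots,\|E^N\|)$ for every $n$. In any realization, however, (5) forces $\kappa\sum_j\|E^j\|\le1/(5n)$.*

*Proof.* A zero weight below is replaced by an arbitrarily small positive one.

For item 1, take $w_j=2\max\{\|D^j\|,\|C\|\|B^j\|/(1-a)\}$. The sum in the definition of $\gamma_1$ is at most $\frac12+\frac12$. By (5),
$$\tau\le\kappa^2\max_jw_j^2\le\tfrac4{25},\qquad\sigma\le\kappa^2\sum_jw_j^2\le\tfrac8{25}.$$

For item 2, take $w_j=\|C\|\|B^j\|/(\rho-a)$.

In item 3, the value of $\gamma_1$ is immediate from its definition. Under (5),
$$\kappa\sum_j\|E^j\|\le\kappa\|C\|b\,a^{n-1}\le\frac{(1-a)a^{n-1}}5\le\frac1{5n}.\qquad\square$$

For example, let $D=0$, let all $\|B^j\|$ be equal, and let all $R^{ij}=rI$. Item 2 then enlarges the admissible size of $B$ by the factor $5N/\sqrt3$.

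Neither of (A) and (B) implies the other. Long pure delays favor (A). For a shift-register realization of $\mathcal G^j(\zeta)=\omega\operatorname{diag}(\zeta^{-1},\dots,\zeta^{-n})$, condition (A) requires $\omega=O(1/n)$. Condition (B) with $\rho=1-1/n$ allows $\omega$ of order $(\log n)^{-1/2}$.

### 3.2 Finite-Horizon Strategies and Their Costs

**Definition 3.3** (following [7]). Player $i$ uses the *finite-horizon strategy* with horizon $T^i\ge1$ if at each stage it applies its first action in the $T^i$-stage FNE:
$$u^i_t=K^{i,[T^i-1]}x_t+L^i_t(T^i).$$

Let $T_h=\min_iT^i$. Denote this profile by $u_t=\tilde Kx_t+\tilde L_t$ and its costs by $\tilde J^i$. Let $J^{i*}$ be the costs of the limiting profile $u_t=K^*x_t+L^*_t$.

Under (5) and with zero references, [7, Theorem 3.5] gives
$$|\tilde J^i-J^{i*}|\le\frac M2\rho_0^{T_h}\|x_1\|^2,\qquad M=\frac{2q\|C\|^2}{1-a^2},\qquad\rho_0=a+\frac{1-a}{10}.$$

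**Theorem 3.4 (Stability and cost approximation).** *Let $\operatorname{spr}(A)<\rho<1$.*

1. *Suppose that (A) holds and the references vanish. For all horizons $T^1,\dots,T^N\ge1$, we have $\operatorname{spr}(A+B\tilde K)<\rho$ and*
$$|\tilde J^i-J^{i*}|\le\frac{2q}{1-\Gamma(w)^2}\,(\delta\rho^2)^{T_h}\|x_1\|_\rho^2.$$
2. *Suppose that (A) or (B) holds, with bounded references and with $\delta<1$ if $\bar l>0$. Then the limiting profile is an FNE. Put*
$$\varepsilon_h=\vartheta^{T_h}\|x_1\|+\sqrt{T_h}\,(\delta\rho)^{T_h}\bar l.$$
*There are $T_0$ and $c$, independent of the horizons, the references and $x_1$, such that the following holds for $T_h\ge T_0$. The matrix $A+B\tilde K$ is Schur stable,*
$$|\tilde J^i-J^{i*}|\le c\,(\|x_1\|+\bar l)\,\varepsilon_h,$$
*and no admissible deviation from the finite-horizon strategies lowers a player's cost by more than $c\,\varepsilon_h^2$.*
3. *Suppose that (5) holds and the references vanish. Then, for all horizons, we also have*
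$$|\tilde J^i-J^{i*}|\le\frac{3M}8\Big(\frac{1+a}2\rho_0\Big)^{T_h}\|x_1\|^2.$$

Appendix B contains the proof. Item 3 improves the cost bound of [7] throughout the region (5). Item 1 certifies a cost tolerance $\eta>0$ before play: it suffices that
$$T^i\ge\frac{\log\big(2q\|x_1\|_\rho^2/[(1-\Gamma(w)^2)\eta]\big)}{\log\big(1/(\delta\rho^2)\big)}\quad\text{for every }i.$$
Stability of $A$ cannot be dropped from item 1, because $D=0$ and $T^1=\dots=T^N=1$ give $\tilde K=0$.

## 4 Examples: Sharpness of the Conditions

In this section, all discount factors equal $1$ and all references vanish. We call a game *nonconvergent* if Condition 1(i) holds but neither $P^{[k]}$ nor $K^{[k]}$ converges. Such a game has a unique FNE on every finite horizon, yet its finite-horizon strategies have no limit.

**Theorem 4.1 (Sharpness).**

1. *For every $\gamma>1$, there is a nonconvergent two-player game with a scalar state, $|A|<1$ and $\gamma_1<\gamma$.*
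2. *For every sufficiently large $n$, there is a nonconvergent game with $\lceil\log_2\ln n\rceil+3$ players and $\operatorname{spr}(A)=\frac12$ that has the following property. At $\rho=1-1/n$, some $w$ satisfies the first inequality of (B) and $\nu_\rho\Gamma(w)^2\le4000$.*
3. *For every $\eta>0$, there is a nonconvergent four-player game with $\operatorname{spr}(A)=\frac12$ and $\kappa\sum_j\max_{|\zeta|=1}\|\mathcal G^j(\zeta)\|<\eta$.*

Thus the threshold in (A) is exact. Moreover, in a statement valid for all $N$, the factor $\nu_\rho$ in (B) cannot be replaced by $o(\nu_\rho)$. We describe the games here and verify their properties in Appendix C.

### 4.1 Two Players at the $\ell^1$ Threshold

For $0<a<1$ and $0<c_0\le1$, let
$$x_{t+1}=ax_t+b_0(u^1_t+u^2_t),\qquad y_t=(x_t,\ \sqrt{c_0}\,x_{t+1})^\top,$$
$$Q^1=\operatorname{diag}(1-c_0,1),\quad Q^2=\operatorname{diag}(1,0),\quad R^{ii}=1,\quad R^{12}=R^{21}=\theta.$$
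The two output costs differ by a telescoping term. The game therefore follows a symmetric recursion from an asymmetric initial condition. For large $\theta$ and $a$ near $1$, the small fixed point disappears just above the threshold, and every remaining fixed point repels asymmetric perturbations.

Without cross weights, we do not determine the best threshold for Condition 1, but it lies between $1$ and $5$. Indeed, take $A=0$, $B=0$, $D^1=(1,2)^\top$, $D^2=(2,1)^\top$, $Q^1=\operatorname{diag}(1,0)$, $Q^2=\operatorname{diag}(0,1)$ and $R^{ii}=1$. Then $\gamma_1=5$, and all four entries of $H(0)$ equal $2$.

### 4.2 Small $H^\infty$ Gain and Long Memory

Let $Z$ be the $n\times n$ matrix with zero diagonal and $Z_{st}=1/(s-t)$ for $s\ne t$. Hilbert's inequality gives $\|Z\|\le\pi$ [13], whereas the triangular part of $Z$ has norm of order $\ln n$. A player can react only to past deviations, so the triangular part is what enters the equilibrium.

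**An auxiliary game.** There are $N'\ge2$ players, $n$ stages, and a register $X=(X^1,\dots,X^{N'})$ with $X^j\in\mathbb R^n$. Let $\mathbf e_t$ be the $t$-th unit vector. At stage $t$, player $j$ chooses a scalar $u^j_t$, and $X^j$ increases by
$$\omega\,(u^j_t\mathbf e_t+u^{j+1}_tZ\mathbf e_t).$$
Player $j$ pays
$$\tfrac12\big(\|X^j_{\rm final}\|^2+\|u^j\|^2+\theta\|u^{j-1}\|^2\big),\qquad\theta=\varepsilon^2/\omega^2,$$
where $u^0=u^{N'+1}=0$.

**The full game.** Two further players, I and II, control
$$\xi_{t+1}=\tfrac12\xi_t+b_0(u^{\rm I}_t+u^{\rm II}_t).$$
At every time $t_0$, a copy of the auxiliary game is launched with register $(\xi_{t_0}\mathbf v,0,\dots,0)$, where $\mathbf v=n^{-1/2}(1,\dots,1)^\top$. Players $1,\dots,N'$ have $n$-dimensional inputs, whose $t$-th components at time $t_0+t$ are the stage-$t$ actions of this copy. Its final register appears in the output at time $t_0+n+1$. The remaining outputs at time $t$ are $\xi_t$ and $\xi_{t+1}$.

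The matrix $Q^j$ projects onto the output block $X^j$, $Q^{\rm I}$ onto $\xi_{t+1}$, and $Q^{\rm II}$ onto $\xi_t$. All own weights are identities. The cross weights $R^{j,j-1}$, $R^{\rm I,II}$, $R^{\rm II,I}$, $R^{{\rm I},N'}$ and $R^{{\rm II},N'}$ equal $\theta I$, and the others vanish.

This is a time-invariant game of the form (1), (2). Its state consists of $\xi$ and $n+1$ registers, and $\operatorname{spr}(A)=\frac12$.

## 5 Conclusions

For a Schur stable plant, an $\ell^1$ gain below $1$ guarantees that the finite-horizon strategies approximate an infinite-horizon FNE, and no larger threshold does so for all games. An $H^\infty$ condition also suffices, at the price of a logarithmic factor that is necessary in general. Both conditions cover bounded references in discounted games.

The exact thresholds for games without cross weights remain open. Unstable plants are not covered by our results.

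## References

[1] T. Başar and G. J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed., SIAM, 1998.

[2] G. P. Papavassilopoulos, J. V. Medanić and J. B. Cruz, On the existence of Nash strategies and solutions to coupled Riccati equations in linear-quadratic games, *J. Optim. Theory Appl.* 28, 1979.

[3] B. Nortmann, A. Monti, M. Sassano and T. Mylvaganam, Nash equilibria for linear quadratic discrete-time dynamic games via iterative and data-driven algorithms, *IEEE Trans. Automat. Control* 69, 2024.

[4] G. Salizzoni, S. Hall and M. Kamgarpour, Bridging finite and infinite-horizon Nash equilibria in linear quadratic games, arXiv:2508.20675.

[5] G. Salizzoni, S. Hall, B. Nortmann and M. Kamgarpour, Stability and equilibrium selection in receding horizon linear-quadratic games, arXiv:2612.03437.

[6] D. F. Redaelli, Long-time and large-population limits of displacement monotone linear-quadratic Nash systems, arXiv:2609.31091.

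[7] S. Huang, X. Yang, Y. Mu and W. Mei, On finite-horizon approximation of an infinite-horizon feedback Nash equilibrium in discrete-time LQ games, arXiv:2506.19565.

[8] A. Barvinok, *Combinatorics and Complexity of Partition Functions*, Springer, 2016.

[9] G. Regts, Absence of zeros implies strong spatial mixing, arXiv:2111.04809.

[10] L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, 2nd ed., Pergamon, 1982.

[11] S. Kwapień and A. Pełczyński, The main triangle projection in matrix spaces and its applications, *Studia Math.* 34, 1970.

[12] H. Mania, S. Tu and B. Recht, Certainty equivalence is efficient for linear quadratic control, *NeurIPS*, 2019.

[13] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

## Appendix A. Proof of Theorem 3.1

For a block lower triangular matrix $X$, let $X[z]$ have blocks $z^{t-s}X_{ts}$. When $|z|=1$, it is unitarily similar to $X$. By the maximum principle, $\|X[z]\|\le\|X\|$ for $|z|\le1$.

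Let $\|X\|_H$ be the largest norm of a corner $(X_{ts})_{t>p\ge s}$. Let $\operatorname{low}(W)$ denote the strictly lower block triangular part of $W$.

**Lemma A.1.** *If $X$ and $X'$ are block lower triangular and $|z|\le\rho$, then*
$$\|\operatorname{low}(X[z]^\top X')\|\le\big(2\|X\|+(\nu_\rho-2)\|X\|_H\big)\|X'\|.$$

*Proof.* Both $W=X[z]^\top X'$ and its block diagonal have norm at most $\|X\|\|X'\|$. It remains to bound the strictly upper part.

For $t<s$, we have $W_{ts}=z^{s-t}V_{ts}$, where $V=X^\top X'[z]$. By triangularity, each corner $(V_{ts})_{t\le p<s}$ has norm at most $c:=\|X\|_H\|X'\|$. Factoring $z^{s-t}=z^{s-p'}z^{p'-p}z^{p-t}$ shows that a submatrix of $W$ with $t\le p\le p'<s$ has norm at most $c\rho^{p'-p}$.

Let $j_0=\lceil\log_2\frac1{1-\rho}\rceil$, and cut time into intervals of length $2^{j_0}$. Within these intervals, repeated bisection splits the strictly upper part into $j_0$ matrices. Each is a direct sum of submatrices of the above type, so each has norm at most $c$.

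Pairs of intervals whose indices differ by $k\ge1$ contribute a matrix of norm at most $c\rho^{(k-1)2^{j_0}}\le ce^{-(k-1)}$. The total is at most $(j_0+2)c\le(\nu_\rho-2)c$. $\square$

**1. Normalization and complex discounting.** Multiply outputs and references by $\sqrt q$, inputs by $\sqrt r$, and $w$ by $\sqrt{q/r}$. This preserves $\sigma$ and $\tau$, so we may assume $q=r=1$.

Next replace $(A,B)$ by $(A/\rho,B/\rho)$, $l_t$ by $\rho^{1-t}l_t$, and $\delta^i$ by $z_i=z\delta^i/\delta$. At $z=\delta\rho^2$, this is the original game in the variables $\rho^{1-t}(x_t,u_t,y_t)$, with the same $P_t$, $K_t$ and $L_1$. The impulse response becomes $\rho^{-k}\mathcal G^j_k$, and the free output of a state $x$ has $\ell^2$ norm $\|x\|_\rho$.

We study (3), (4) as an algebraic recursion for complex $z$ in the closed disk $\mathbb D$ centered at $0$, of radius $1$ under (A) and radius $\rho$ under (B). In both cases, $\delta\rho^2$ divided by the radius equals $\vartheta$.

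**2. Responses to deviations.** Fix $T$ and $z\in\mathbb D$, and suppose that the recursion is defined at stages $2,\dots,T$. For $1\le s<t\le T$, put
$$\Lambda^{ji}_{ts}=K^j_tF_{t-1}\cdots F_{s+1}B^i,\qquad Y^i_{ts}=G_tF_{t-1}\cdots F_{s+1}B^i.$$
Let $Y^i_{ss}=D^i$, and let all other blocks vanish. These are the responses of $u^j_t$ and $y_t$ to a deviation of player $i$ at stage $s$.

Let $\mathbf G^j$ be the lower triangular Toeplitz matrix of player $j$'s scaled impulse response. Either condition gives $\|\mathbf G^j\|\le w_j$. Also,
$$Y^i=\mathbf G^i+\sum_j\mathbf G^j\Lambda^{ji}. \tag{6}$$

Consider a trajectory that satisfies (3) at every stage, and let $y^0$ be the free output of $x_1$. Substituting (4) repeatedly into (3) gives
$$R^{ii}u^i+Y^i[z_i]^\top Q^i(y-l^i)+\sum_j\Lambda^{ji}[z_i]^\top R^{ij}u^j=0,\qquad y=y^0+\sum_j\mathbf G^ju^j. \tag{7}$$
Here the cost matrices act stage by stage. We take zero references until Step 6.

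Let $\ell_T=\max_{i,j}\|\Lambda^{ji}\|/(w_iw_j)$. Suppose that, for some $\ell$,
$$\ell_T\le\ell,\qquad\bar h:=1+\sigma\ell,\qquad\sigma\bar h+\tau\ell\le1-m. \tag{8}$$
Then $\|Y^i\|\le w_i\bar h$ by (6). For $U=\max_j\|u^j\|/w_j$, equation (7) gives $U\le\bar h\|y\|+\tau\ell U$ and $\|y\|\le\|y^0\|+\sigma U$. Hence
$$U\le\frac{\bar h}m\|y^0\|,\qquad\|y\|\le\frac1m\|y^0\|. \tag{9}$$
Taking $x_1=0$ and $u_1\in\ker H(P_2)$ shows that $u_1=0$. Thus $H(P_2)$ is nonsingular, and stage $1$ is defined as well.

The response matrices for horizon $T+1$ therefore exist. They contain those for horizon $T$ in their lower right corner. Below the diagonal, their new first block column consists of the $T$-stage trajectories from the states $B^iv$.

Steps 3 and 4 establish (8) for every $T$ by induction, starting from $\ell_1=0$. In both cases we also obtain
$$\bar h\le2,\qquad\tau\bar h^2\le1. \tag{10}$$

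**3. The response bound under (A).** Take $\ell=1/(1-\sigma+m)$. Since $m^2=1-\tau-2\sigma$, direct calculation gives
$$\ell=\tfrac12(\bar h^2+\tau\ell^2),\qquad\sigma\bar h+\tau\ell=1-m.$$
Moreover, $\bar h\le1/(1-\sigma)$, $\sigma<\frac12$ and $\tau\le(1-\sigma)^2$. This proves (10).

Let $g_k=\rho^{-k}\max_j\|\mathcal G^j_k\|/w_j$, so that $\sum g_k\le1$. We construct nonnegative sequences with $\lambda_0=0$ and
$$h=g+\sigma\,g*\lambda,\qquad\lambda_t=\sum_{k\ge0}(h_kh_{k+t}+\tau\lambda_k\lambda_{k+t})\quad(t\ge1), \tag{11}$$
where $*$ denotes convolution. Iterate this monotone map from $\lambda=0$. If $\sum\lambda_t\le\ell$, then $\sum h_t\le\bar h$. Each unordered pair of distinct indices occurs once in (11), so the next iterate has sum at most $\frac12(\bar h^2+\tau\ell^2)=\ell$. Monotone convergence gives a solution with $\sum\lambda_t\le\ell$.

For a nonnegative $\eta^0\in\ell^2$, consider the comparison system on $t\ge1$:
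$$\upsilon_t=\sum_{k\ge0}(h_k\eta_{t+k}+\tau\lambda_k\upsilon_{t+k}),\qquad\eta_t=\eta^0_t+\sigma\sum_{s=1}^tg_{t-s}\upsilon_s. \tag{12}$$
After eliminating $\eta$, the operator acting on $\upsilon$ is positive. By Young's inequality, its $\ell^2$ norm is at most $\sigma\bar h+\tau\ell=1-m$. The Neumann series therefore gives a unique $\ell^2$ solution $\upsilon=\mathcal S\eta^0$. It is monotone in $\eta^0$, dominates every $\ell^2$ subsolution, and satisfies
$$\|\upsilon\|\le\frac{\bar h}m\|\eta^0\|,\qquad\|\eta\|\le\frac1m\|\eta^0\|. \tag{13}$$
By (11), $\mathcal S(g_1,g_2,\dots)=(\lambda_1,\lambda_2,\dots)$.

We now prove by induction on $T$ that
$$\|\Lambda^{ji}_{ts}\|\le w_jw_i\lambda_{t-s}. \tag{14}$$
If (14) holds for $T$, then so does (8), and $\|Y^i_{ts}\|\le w_ih_{t-s}$ by (6). By (7), the sequence $\max_j\|u^j_t\|/w_j$, extended by zero, is a subsolution of (12) for $\eta^0(x_1):=(\|CA^{t-1}x_1\|)_{t\ge1}$. Thus
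$$\|u^j_t\|\le w_j\big(\mathcal S\eta^0(x_1)\big)_t. \tag{15}$$
For $x_1=B^iv$ with $\|v\|=1$, we have $\eta^0_t(x_1)\le w_ig_t$. Hence (15) proves (14) for the new column.

**4. The response bound under (B).** Write $\nu=\nu_\rho\ge5$, so that $\tau\nu\le\frac1{16}$ and $\sigma\nu\le\frac1{32}$. Take $\ell=2\nu$. Then $\bar h\le\frac{17}{16}$ and $\sigma\bar h+\tau\ell\le\frac16$, and (10) holds.

Suppose that $\ell_T\le2\nu$. By (9), the new column of $\Lambda^{ji}$ has norm at most $w_jw_i\bar h/m$. Hence
$$\ell':=\ell_{T+1}\le2\nu+1.3\le\tfrac52\nu.$$
With $h'=1+\sigma\ell'$, it follows that $h'^2\le1.17$ and $\tau\ell'\le\frac5{32}$.

After a deviation, the trajectory satisfies (3) at all later stages. For horizon $T+1$, the expansion used in (7) therefore gives
$$R^{ii}\Lambda^{ik}=-\operatorname{low}\Big(Y^i[z_i]^\top Q^iY^k+\sum_j\Lambda^{ji}[z_i]^\top R^{ij}\Lambda^{jk}\Big). \tag{16}$$
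Let $\chi=\max_{i,j}\|\Lambda^{ji}\|_H/(w_iw_j)$. A lower left corner of $X[z]^\top X'$ has norm at most $\|X\|\|X'\|_H$. Thus (16) gives $\chi\le h'^2+\tau\ell'\chi$, and so $\chi\le1.4$.

Applying Lemma A.1 to (16) now yields
$$\ell'\le\nu h'^2+2\tau\ell'^2+\nu\tau\chi\ell'\le1.17\nu+0.4\,\ell'.$$
Therefore $\ell'\le2\nu$, which closes the induction.

**5. Convergence and stability.** All iterates are now rational functions of $z$ without poles in $\mathbb D$. Along the $T$-stage trajectory from $x$, equation (4) gives
$$x^\top P^{i,[T]}x=\sum_{t=1}^Tz_i^{t-1}\Big[y_t^\top Q^iy_t+\sum_j(u^j_t)^\top R^{ij}u^j_t\Big]. \tag{17}$$
By (9) and (10), for every $k$ and every $z\in\mathbb D$,
$$|x^\top P^{i,[k]}x|\le\frac2{m^2}\|x\|_\rho^2,\qquad\|K^{i,[k]}x\|\le\frac{2w_i}m\|x\|_\rho. \tag{18}$$

Both $P^{[k+1]}$ and $K^{[k]}$ are fixed rational functions of $zP^{[k]}$, regular at $0$. By induction on $k$, for $k'\ge k$ and $z\to0$,
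$$P^{[k']}-P^{[k]}=O(z^k),\qquad K^{[k']}-K^{[k]}=O(z^{k+1}). \tag{19}$$
Apply the Schwarz lemma to these differences, using (18). At $z=\delta\rho^2$, it gives
$$|x^\top(P^{i,[k']}-P^{i,[k]})x|\le\frac4{m^2}\vartheta^k\|x\|_\rho^2,\qquad\|(K^{i,[k']}-K^{i,[k]})x\|\le\frac{4w_i}m\vartheta^{k+1}\|x\|_\rho.$$
The cost matrices are symmetric, so both sequences are Cauchy. Letting $k'\to\infty$ and undoing the normalization proves item 2.

As $T\to\infty$, the trajectories converge at each stage to the trajectory under $K^*$. By (9) and Fatou's lemma, its input is square summable. The scaled matrix $A$ is Schur stable, so its state is square summable too. In the original variables, this means that $\operatorname{spr}(A+BK^*)<\rho$. This proves item 1.

**6. References.** By shifting time, it suffices to treat $L_1(T)$. Let $x_1=0$ and $|z|\le\rho$. Multiply the $t$-th block rows of (7) by $\rho^{t-1}$, and use the variables $\rho^{t-1}(u_t,y_t)$.

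The equations keep their form, with $z_i/\rho$ in place of $z_i$, with $\mathbf G^j[\rho]$ in place of $\mathbf G^j$, and with references bounded by $\bar l$. The derivation of (9) then gives
$$\|L^i_1(T)\|\le\frac{2w_i}m\sqrt T\,\bar l.$$
Stage $t$ of the recursion depends on later stages only through $(zP_{t+1},zS_{t+1})$. Hence $L_1(T+1)-L_1(T)=O(z^T)$. The Schwarz lemma on $|z|\le\rho$ gives, at $z=\delta\rho^2$,
$$\|L^i_1(T+1)-L^i_1(T)\|\le\frac{4w_i}m\sqrt{T+1}\,(\delta\rho)^T\bar l.$$
Summing over the horizons, with $\sqrt{T+1+k}\le(k+1)\sqrt{T+1}$, proves item 3. It also bounds $L_t(T)$ by a constant times $\bar l$, uniformly in $t$ and $T$. $\square$

## Appendix B. Proof of Theorem 3.4

**1. Arbitrary horizons under (A).** Use the normalization of Appendix A, and let $z\in\mathbb D$. Let $(\tilde x,\tilde u,\tilde y)$ be the trajectory under $\tilde K$, and let $(\upsilon,\eta)$ solve (12) for $\eta^0=\eta^0(x_1)$. We claim that $\|\tilde u^j_t\|\le w_j\upsilon_t$.

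Suppose that this holds before stage $t$. Then
$$\|CA^k\tilde x_t\|\le\eta^0_{t+k}+\sigma\sum_{s<t}g_{t+k-s}\upsilon_s\qquad(k\ge0).$$
The tail $(\upsilon_t,\upsilon_{t+1},\dots)$ solves (12) with the right-hand side above as its data. By monotonicity, $(\mathcal S\eta^0(\tilde x_t))_1\le\upsilon_t$. The first-stage case of (15), with horizon $T^j$, now proves the claim at stage $t$. It follows that $\|\tilde y_t\|\le\eta_t$ as well.

By (13), $\tilde u$ is square summable. Stability follows as in Step 5 of Appendix A.

Let $f(z)$ be the series (17), taken along this trajectory and over all $t\ge1$. By (10) and (13), $f$ is analytic for $|z|<1$ and bounded by $2\|x_1\|_\rho^2/m^2$.

Let $T\ge T_h$. By (19), this trajectory and the $T$-stage trajectory differ at stage $t\le T$ by $O(z^{\min(T_h,T-t+1)})$. The stage-$t$ cost carries the factor $z^{t-1}$. Therefore
$$f(z)-x_1^\top P^{i,[T]}x_1=O(z^{T_h}).$$
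By the Schwarz lemma, this difference is at most $4\vartheta^{T_h}\|x_1\|_\rho^2/m^2$ in absolute value at $z=\delta\rho^2$. There $f=2\tilde J^i$, and $x_1^\top P^{i,[T]}x_1\to x_1^\top P^{i*}x_1$. The last quantity equals $2J^{i*}$, because the limit of (4) is the Lyapunov equation of the stabilizing feedback $K^*$. This proves item 1.

**2. References and deviations.** Consider any profile $u_t=Kx_t+L_t$ with $A+BK$ Schur stable and $(L_t)$ bounded. Player $i$'s cost from stage $t$ is
$$V^i_t(x)=\tfrac12x^\top P^ix+(S^i_t)^\top x+V^i_t(0),$$
where $(P^i,S^i_t)$ is the unique bounded solution of (4) for this profile. Let $\Xi^i_t(x)$ be the left-hand side of (3) at the state $x$.

For an admissible deviation, put $e_t=u^i_t-K^ix_t-L^i_t$ and $|e|^2=\sum_t(\delta^i)^{t-1}\|e_t\|^2$. We may assume $|e|<\infty$, since otherwise the cost is infinite. Expanding each stage and telescoping gives
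$$J^i-V^i_1(x_1)=\sum_t(\delta^i)^{t-1}\Big[e_t^\top\Xi^i_t(x_t)+\tfrac12e_t^\top H^{ii}(P)e_t\Big],\qquad H^{ii}(P)\succeq rI. \tag{20}$$

In the finite-horizon games, the coefficients $P_t$, $K_t$ and $L_t$ are uniformly bounded and converge as $T\to\infty$. In a suitable norm, all but finitely many of the matrices $A+BK^{[k]}$ are uniform contractions. Hence the products of the $F_t$ decay geometrically, uniformly in $T$.

Unroll (4) and apply dominated convergence. This shows that $S^i_t$ converges to the bounded solution for the limiting profile. Equation (3) then passes to the limit, so $\Xi^i_t=0$ for that profile. By (20), applied from any stage, it is an FNE.

Now put $\varepsilon_K=\|\tilde K-K^*\|$ and $\varepsilon_L=\varepsilon_K\bar l+\sup_t\|\tilde L_t-L^*_t\|$. Below, $c$ denotes constants of the kind allowed in the theorem. Since $\vartheta\le\delta\rho$, Theorem 3.1 gives
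$$\varepsilon_K\le c\,\vartheta^{T_h},\qquad\varepsilon_K\|x_1\|+\varepsilon_L\le c\,\varepsilon_h.$$
For large $T_h$, the matrices $A+B\tilde K$ and $A+BK^*$ are uniform contractions in one norm. Subtracting the cost recursions of the two profiles gives
$$\|\tilde P^i-P^{i*}\|\le c\,\varepsilon_K,\qquad\|\tilde S^i_t-S^{i*}_t\|\le c\,\varepsilon_L,\qquad|\tilde V^i_t(0)-V^{i*}_t(0)|\le c\,\bar l\,\varepsilon_L.$$
The last estimate uses $\delta<1$ when $\bar l>0$. These inequalities prove the cost bound.

They also give $\|\Xi^i_t(x)\|\le c(\varepsilon_K\|x\|+\varepsilon_L)$ for the finite-horizon strategies. Along a deviation, stability gives $|x|\le c(\|x_1\|+\bar l+|e|)$ in the same discounted norm. Thus (20) yields
$$J^i-\tilde J^i\ge\big(\tfrac r2-c\,\varepsilon_K\big)|e|^2-c\,\varepsilon_h|e|.$$
Choose $T_0$ so that $c\,\varepsilon_K\le r/4$, and minimize over $|e|$. This proves item 2.

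**3. The rate under (5).** The iteration converges by Proposition 3.2 and Theorem 3.1. Let $s_0=q\|C\|^2$. If $s_0=0$, all iterates vanish, so assume $s_0>0$. Define scalar functions $v$, $f$ and $\varphi$ of $p$ by
$$f=a+\frac{(1-a)v}5,\qquad v=\frac{1+v/5}5+\frac{(1-a)pf}5,\qquad\varphi=\Big(1+\frac v5\Big)^2+v^2+pf^2.$$

If every $\|K^j\|\le v\sqrt{s_0/\bar R}$, then (5) gives $\|A+BK\|\le f$ and $\|C+DK\|\le(1+v/5)\|C\|$. Solve (3) by its Neumann series about $\operatorname{diag}(R^{ii})$, and substitute into (4). This expands $K^j_t$ and $P^i_t$ in multilinear terms in $P_{t+1}$. When $\max_i\|P^i_{t+1}\|\le s_0p$, condition (5) shows that their norms are dominated term by term by the power series of $v(p)\sqrt{s_0/\bar R}$ and $s_0\varphi(p)$. These series have nonnegative coefficients.

Let $\bar p=3/(2(1-a^2))$. For $p\le\bar p$, the coefficient of $v$ on the right-hand side of its equation is at most $\frac1{10}$, so the series converge. At $v=\frac38$, we have $f\le\frac{1+a}2$, and that right-hand side is at most $0.365$. Hence $v\le\frac38$ and $f\le a+\frac3{40}(1-a)\le\rho_0$. Consequently,
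$$\varphi(\bar p)-a^2\bar p\le\Big(\frac{43}{40}\Big)^2+\frac9{64}+\frac9{80}<\frac32,$$
that is, $\varphi(\bar p)<\bar p$. Differentiation gives $v'\le\frac29(1-a)f$ and
$$\varphi'=f^2+4vv'\le f\Big(f+\frac{1-a}3\Big)\le\frac{1+a}2\rho_0.$$
Thus $p_k=\varphi^k(0)$ increases to some $p^*\le\bar p$, and $p^*-p_k\le\bar p\,(\frac{1+a}2\rho_0)^k$.

Telescope each multilinear term one factor at a time. By induction,
$$\|P^{i,[k+1]}-P^{i,[k]}\|\le s_0(p_{k+1}-p_k),$$
and the increments of $K^{j,[k]}$ are likewise dominated by those of $v(p_k)\sqrt{s_0/\bar R}$.

The cost matrix of a stationary feedback is a series in the $K^j$. It is dominated by $s_0\psi(v)$, where $\psi(v)=((1+v/5)^2+v^2)/(1-f^2)$. The same telescoping gives
$$\|\tilde P^i-P^{i*}\|\le s_0\big[\psi(v(p^*))-\psi(v(p_{T_h-1}))\big]\le s_0(p^*-p_{T_h}).$$
Here $\psi(v(p^*))=p^*$, and $\psi(v(p_{k-1}))\ge p_k$ because $p_{k-1}\le p_k=\varphi(p_{k-1})$. Since $s_0\bar p=3M/4$, item 3 follows. $\square$

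## Appendix C. Proof of Theorem 4.1

**Lemma C.1.** *Let $0<a<1$ and $\beta>(1-a^2)/(2a)$. There is $\theta_0$, depending only on $a$ and $\beta$, with the following property. Let $\theta\ge\theta_0$ and $c_0>0$, and let $\alpha_k>0$ converge to $\alpha>0$. For all but countably many $b_0>0$ with $\beta^2\le\theta\alpha b_0^2\le2\beta^2$, the recursion*
$$p^i_{k+1}=b_0^2\alpha_k+a^2\,\frac{p^i_k+(p^i_k)^2+\theta(p^{3-i}_k)^2}{(1+p^1_k+p^2_k)^2},\qquad(p^1_0,p^2_0)=(b_0^2c_0,0), \tag{21}$$
*is bounded and does not converge.*

*Proof.* For $\theta\ge1$, the fraction is at most $\theta$, so the sequence is bounded. Put $\Sigma_k=p^1_k+p^2_k$ and $\Delta_k=p^1_k-p^2_k$. Then
$$\Delta_{k+1}=\mu(\Sigma_k)\Delta_k,\qquad\mu(\Sigma)=a^2\,\frac{1-(\theta-1)\Sigma}{(1+\Sigma)^2}<1.$$
Each $\Sigma_k$ is a rational function of $b_0$ that vanishes at $0$. So, outside a countable set of values of $b_0$, no $\mu(\Sigma_k)$ is zero, and hence no $\Delta_k$ is zero.

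Suppose that the sequence converges. Since $\mu<1$, the limit has $\Delta=0$, and therefore
$$\Sigma=2b_0^2\alpha+a^2\,\frac{\Sigma+(1+\theta)\Sigma^2/2}{(1+\Sigma)^2}. \tag{22}$$
It suffices to show that, for large $\theta$, every positive solution of (22) has $\mu(\Sigma)<-1$. Then the nonzero $\Delta_k$ cannot tend to $0$.

Take any sequence of solutions with $\theta\to\infty$. Pass to a subsequence on which $\theta\alpha b_0^2\to\beta'^2\in[\beta^2,2\beta^2]$ and $\Sigma$ converges in $[0,\infty]$. A finite positive limit is impossible by (22).

If $\Sigma\to0$, then $X=\theta\Sigma$ satisfies
$$X=2\beta'^2+o(1)+a^2(X+X^2/2)(1+o(1)).$$
Thus $X$ is bounded, and any limit point is a real root of $\frac{a^2}2X^2-(1-a^2)X+2\beta'^2$. This is impossible, because the discriminant $(1-a^2)^2-4a^2\beta'^2$ is negative.

Hence $\Sigma\to\infty$. Equation (22) then gives $\Sigma\sim a^2\theta/2$, so $\mu(\Sigma)\to-2$. $\square$

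**1. The two-player game.** For the game of Section 4.1, put
$$p^1_k=b_0^2(P^{1,[k]}+c_0),\qquad p^2_k=b_0^2P^{2,[k]}.$$
Equation (3) gives
$$\det H(P^{[k]})=1+p^1_k+p^2_k>0,\qquad b_0K^{i,[k]}=-\frac{a\,p^i_k}{1+p^1_k+p^2_k},$$
and (4) becomes (21) with $\alpha_k=1$. The map from $(p^1_k,p^2_k)$ to $K^{[k]}$ is continuous and injective, and $(p^1_k,p^2_k)$ is bounded. So $K^{[k]}$ fails to converge whenever $P^{[k]}$ does.

Choose $a\in(1/\gamma,1)$ and $\beta=(1-a)/a$, which exceeds $(1-a^2)/(2a)$. Equal weights give
$$\gamma_1\le\sqrt{\theta+5}\;b_0\Big(\sqrt{c_0}+\frac{\sqrt{1+c_0}}{1-a}\Big).$$
The right-hand side tends to $1/a<\gamma$ as $\theta\to\infty$, $c_0\to0$ and $\sqrt\theta\,b_0\downarrow\beta$. Lemma C.1 now proves item 1.

**2. The auxiliary game.** Fix $n$, $N'$ and $\varepsilon$, and let $\omega\to0$. We claim that all stage matrices are nonsingular for small $\omega$. We also claim that, in the subgame from stage $t_1$ and register $X$,
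$$u^j_t=\omega\hat u^j_t+O(\omega^3)\|X\|,\qquad\hat u^j_t=-X^j_t+\varepsilon^2\sum_{s>t}\frac{\hat u^{j-1}_s}{s-t}\quad(t\ge t_1), \tag{23}$$
where $\hat u^0=0$ and $X^j_t$ is the $t$-th coordinate of $X^j$.

Assume this for all later starting stages. A unit change of $u^j_t$ changes $X^j$ by $\omega\mathbf e_t$ and $X^{j-1}$ by $\omega Z\mathbf e_t$. By (23), every later action changes by $O(\omega^2)$, and $u^{j-1}_s$ changes by $-\omega^2/(s-t)+O(\omega^4)$. The final value of $X^j$ changes by $\omega\mathbf e_t+O(\omega^3)$.

Since $\theta\omega^2=\varepsilon^2$, the first-order conditions at the stages $t\ge t_1$ read
$$u^j_t-\varepsilon^2\sum_{s>t}\frac{u^{j-1}_s}{s-t}+\omega X^j_t=O(\omega^2)\|u\|+O(\omega^3)\|X\|.$$
The left-hand side is unit triangular in the player index. For small $\omega$, the only solution with $X=0$ is therefore $u=0$, so the stage-$t_1$ matrix is nonsingular. The same equation gives (23), which completes the induction.

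Now take $X=(\mathbf v,0,\dots,0)$ and $n>2N'$. Then $\hat u^{N'}=-(\varepsilon^2E)^{N'-1}\mathbf v$, where $E_{ts}=1/(s-t)$ for $s>t$ and $E_{ts}=0$ otherwise. In the first $\lceil n/2\rceil$ coordinates, keep only the products whose steps have length at most $n/(2N')$. This gives
$$\|\hat u^{N'}\|^2\ge\frac12\Big(\varepsilon^2\ln\frac n{2N'}\Big)^{2(N'-1)}.$$
Define $\alpha=1+\theta\|u^{N'}\|^2$. It follows that $\alpha\ge2/\varepsilon^2$ for small $\omega$, provided that
$$\varepsilon^2\Big(\varepsilon^2\ln\frac n{2N'}\Big)^{N'-1}>2. \tag{24}$$

**3. The full game.** By backward induction, each value function is a sum of a function of $\xi$ and functions of the individual registers. Indeed, players I and II affect only the next value of $\xi$. Each other input component affects a single register, and the newly launched register depends only on the current $\xi$.

Thus $H$ is block diagonal, with one block for players I and II and one for each active copy. A copy whose output lies beyond the horizon has zero actions and an identity block. The blocks of the other copies are nonsingular by Step 2.

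A copy launched at time $t_0$ and completed within the horizon costs each of players I and II the amount $\frac12(\alpha-1)\xi_{t_0}^2$. Their $\xi$-coefficients therefore follow the recursion of Step 1, with $a=\frac12$, $c_0=1$ and
$$\alpha_k=1\quad(k\le n),\qquad\alpha_k=\alpha\quad(k>n).$$
These numbers do not depend on $b_0$. Assume (24), take $\omega$ small, and apply Lemma C.1 with $\beta=1$. We obtain a nonconvergent game with $\theta b_0^2\le2/\alpha\le\varepsilon^2$, that is, with $b_0\le\omega$.

**4. The gains.** Let $\rho=1-1/n$ with $n\ge5$, so that $\rho\ge\frac34$ and $\rho^{-(n+1)}\le4$. For $j\le N'$, the transfer function $\mathcal G^j$ is a constant matrix of norm at most $\omega\sqrt{1+\pi^2}$ times a diagonal matrix of delays of length at most $n$. On $|\zeta|=\rho$, we obtain
$$\|\mathcal G^j\|\le4\sqrt{1+\pi^2}\,\omega,\qquad\|\mathcal G^{\rm I}\|=\|\mathcal G^{\rm II}\|\le4b_0\sqrt{1+1+16}.$$
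Hence $w_j=17\omega$ satisfies the first inequality of (B). Here $q=r=1$ and $\bar R=1+2\theta$. As $\omega\to0$,
$$\Gamma(w)^2=289\,\omega^2(1+2\theta+2N)\to578\,\varepsilon^2,\qquad\kappa\sum_jw_j\to17\sqrt2\,N\varepsilon.$$

For item 2, take $\varepsilon^2=4/\ln n$ and $N'=\lceil\log_2\ln n\rceil+1$. For large $n$, we have $2N'\le\sqrt n$. The left-hand side of (24) is then at least $4\cdot2^{N'-1}/\ln n\ge4$. For small $\omega$, we have $\Gamma(w)^2\le2400/\ln n$, and so
$$\nu_\rho\Gamma(w)^2\le\frac{2400\,(5+\log_2n)}{\ln n}\le4000$$
for large $n$.

For item 3, take $N'=2$, fix $\varepsilon<\eta/100$, and choose $n$ large enough for (24). Then $\kappa\sum_jw_j<\eta$ for small $\omega$. By the maximum principle, $w_j$ also bounds $\|\mathcal G^j\|$ on the unit circle. $\square$
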